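# Sharp bandwidth thresholds and rates for the Priestley–Chao estimator with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Priestley–Chao estimator with bandwidth $cn^{-l}$, when the regression function is Lipschitz of order $\alpha$ and the kernel is Lipschitz of order $\beta$ with a finite absolute moment of order $\alpha$. The errors are widely orthant dependent, with enough moments and with dominating coefficients at most $\exp(n^{o(1)})$. For designs of mesh $O(n^{-1})$, strong and complete consistency hold at every interior point if $l\le\beta/(1+\beta-\alpha\beta)$, and this range cannot be enlarged over the kernel class. For the equispaced design there is a second threshold, $\beta(1+2\alpha)/(1+\beta+\alpha\beta)$. Below it, the estimator is consistent for almost every constant $c$ and point $x$. Above it, one explicit kernel makes the estimator diverge for every $c$ and $x$. For $\alpha>0$ we also find the exact worst-case rate exponents below these thresholds. Their maximum over $l$ is $\alpha\beta/(1+\alpha+\beta)$.

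**MSC:** 62G05; 62G20

**Keywords:** Priestley–Chao estimator; Strong consistency; Complete consistency; Lower bound; Widely orthant dependent; Arithmetic progressions

## 1 Introduction

Suppose that we observe
$$Y_i=f(x_i)+\varepsilon_i,\quad 1\le i\le n, \tag{1}$$
at nonrandom points $0=x_0\le x_1\le\dots\le x_n=1$. For a kernel $K$ and a bandwidth $h_n$, the estimator of Priestley and Chao [1] (the P–C estimator) is
$$f_n(x)=\sum_{i=1}^nY_i\,\frac{x_i-x_{i-1}}{h_n}K\Big(\frac{x-x_i}{h_n}\Big). \tag{2}$$

Its strong consistency was proved by Benedetti [2] for independent errors and by Yang and Wang [3] for negatively associated errors. Wu et al. [4] obtained rates for extended negatively dependent errors. He [5] carried these results over to the following class, which is due to Wang et al. [6].

**Definition 1.1** Random variables $X_1,\dots,X_n$ are *widely orthant dependent* (WOD) with dominating coefficient $g(n)$ if, for all real $y_1,\dots,y_n$,
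$$P\Big(\bigcap_i\{X_i>y_i\}\Big)\le g(n)\prod_iP(X_i>y_i),\qquad P\Big(\bigcap_i\{X_i\le y_i\}\Big)\le g(n)\prod_iP(X_i\le y_i).$$
A sequence is WOD if this holds for every $n$.

While the assumptions on the errors were weakened in [3–5], one deterministic assumption stayed the same. For $f$ and $K$ Lipschitz of orders $\alpha$ and $\beta$, and $\delta_n=\max_i(x_i-x_{i-1})$, these papers require
$$h_n^{-1}\{(\delta_n/h_n)^\beta+\delta_n^\alpha\}\to0. \tag{3}$$
The same expression enters the rates in [4, 5]. When $\delta_n=O(n^{-1})$ and $h_n=n^{-l}$, it gives the restriction $l<\min\{\alpha,\beta/(1+\beta)\}$ in Corollaries 2.1 and 2.2 of [5].

We determine how far this restriction and these rates can be improved. The condition $l<\alpha$ can be dropped. For kernels that are only assumed integrable, $l=\beta/(1+\beta)$ is allowed, and every larger $l$ can cause divergence at every point. Under the kernel moment condition used for the rates in [4, 5], the range is larger. There are then in general two different sharp answers, one valid everywhere and one valid almost everywhere. We know of no earlier lower bounds for (3).

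Our extremal kernel has many narrow peaks. Skorski [7] used kernels with a series of bumps to bound the bias of density estimators from below, and Rudin [8] showed that arithmetic coincidences can make Riemann sums diverge. Our almost everywhere result rests on a bound for arithmetic progressions (Lemma 3.5) that has the form of the Szemerédi–Trotter bound [9]. We prove it by the Halász–Montgomery duality method [10] and a squaring argument modelled on Heath-Brown [11]. Related counting estimates appear in Gilboa and Pinchasi [12] and in Banks and Shparlinski [13].

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$ and of the auxiliary scales in the proofs, and $a\asymp b$ if $a\lesssim b\lesssim a$. Also, $y_+=\max\{y,0\}$, $\|y\|$ is the distance from $y$ to $\mathbb Z$, and $|B|$ is the Lebesgue measure of a set $B$. A sequence $U_n$ tends to zero *completely* if $\sum_nP(|U_n|>\epsilon)<\infty$ for all $\epsilon>0$.

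Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs.

## 2 Main results

Fix $0\le\alpha\le1$ and $0<\beta\le1$. We use the following assumptions.

- (H₁) $f$ is continuous on $[0,1]$ and $|f(x)-f(y)|\le C|x-y|^\alpha$.
- (H₂) $K$ is bounded, $|K(u)-K(v)|\le C|u-v|^\beta$ on $\mathbb R$, $\int K=1$, and $\int(1+|u|)^\alpha|K(u)|\,du<\infty$.
- (H₃) $\delta_n=O(n^{-1})$ and $h_n=cn^{-l}$, where $c>0$ and $0<l<1$.
- (H₄) $\{\varepsilon_n\}$ is WOD, $E\varepsilon_n=0$, $\sup_nE|\varepsilon_n|^q<\infty$ for some $q>1$, and $\log g(n)=O(n^\epsilon)$ for every $\epsilon>0$.

*Remark 2.1* For $\alpha=0$, the function $f$ need only be continuous and the moment condition says that $K$ is integrable. This covers the functions and kernels in Theorems 2.1 and 2.2 of [5]. For $\alpha>0$, (H₁) and (H₂) are the assumptions on $f$ and $K$ in Theorems 2.3 and 2.4 of [5]. Assumption (H₄) allows the coefficients $g(n)=O(e^{(\log n)^a})$ used there.

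Put $\tau=((1+\alpha+\beta)l-\beta)_+$ and define
$$b_1=\alpha l-\frac{\tau}{1+\beta},\qquad b_2=\alpha l-\frac{(1+2\alpha)\tau}{3+2\alpha+\beta},$$
$$l_0=\frac{\beta}{1+\alpha+\beta},\qquad l_1=\frac{\beta}{1+\beta-\alpha\beta},\qquad l_2=\frac{\beta(1+2\alpha)}{1+\beta+\alpha\beta}.$$
Then $\tau>0$ exactly when $l>l_0$, and $b_i<0$ exactly when $l>l_i$. With $\chi=\alpha\beta/(1+\alpha)$, the inequalities $\frac{\alpha}{1+\alpha}\le\frac{1+2\alpha}{3+2\alpha+\beta}\le\frac1{1+\beta}$ give
$$b_1\le b_2\le\chi(1-l)\le(1-l)/2. \tag{4}$$
If $\alpha\beta<1$ and $l>l_0$, the first two inequalities in (4) are strict. In all other cases $b_1=b_2$.

The first two theorems are upper bounds.

**Theorem 2.1** *Assume (H₁)–(H₄). Let $0\le b<b_1$, or let $b=0$ and $l\le l_1$. Then, for every $x\in(0,1)$,*
$$n^b\big(f_n(x)-f(x)\big)\to0\quad\begin{cases}\text{a.s.}&\text{if } q(1-l-b)>1,\\ \text{completely}&\text{if }(q-1)(1-l-b)>1+b.\end{cases} \tag{5}$$

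**Theorem 2.2** *Assume (H₁)–(H₄) with $x_i=i/n$, and let $0\le b<b_2$. Then (5) holds for almost every $(c,x)\in(0,\infty)\times(0,1)$. The exceptional set does not depend on $f$ or on the errors.*

A single kernel shows that both theorems are sharp. For integers $j,k\ge1$, let
$$R_{jk}=2^{(\beta(j+k)+k)/(1+\alpha)},\qquad G_{jk}(u)=2^{-\beta(j+k)}\Big(1-\frac{|u|}{R_{jk}}\Big)_+\big(1-2^k\|2^ju\|\big)_+,$$
and let
$$K^*(u)=\kappa\sum_{k=1}^\infty\sum_{j=1}^{k^2}\frac{G_{jk}(u)}{j^2k^2},$$
where $\kappa$ is chosen so that $\int K^*=1$.

**Theorem 2.3** *The kernel $K^*$ is an even probability density satisfying (H₂). Let $K=K^*$, $x_i=i/n$ and $h_n=cn^{-l}$ with $l_0<l<1$. Let $f$ satisfy (H₁) and be positive on $(0,1)$, and let the errors have mean zero.*

(i) *For every $(c,x)\in(0,\infty)\times(0,1)$, the following holds with $b=b_2$:*
$$\limsup_{n\to\infty}n^{b}(\log n)^4\big(Ef_n(x)-f(x)\big)>0. \tag{6}$$

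(ii) *For every $(c,x)$ in a dense $G_\delta$ subset of $(0,\infty)\times(0,1)$, (6) holds with $b=b_1$.*

(iii) *Fix $c,x,b$ for which (6) holds. For all but countably many $s>0$, the estimator in the model with regression function $sf$ satisfies*
$$\limsup_{n\to\infty} n^b(\log n)^4|f_n(x)-sf(x)|>0\quad\text{a.s.}$$

Together, the theorems give the range of consistent bandwidths and the best rate.

**Corollary 2.1** *Assume (H₁)–(H₄) with $x_i=i/n$ and $q(1-l)>1$.*

(i) *If $l\le l_1$, then $f_n(x)\to f(x)$ a.s. for every $(c,x)$.*

(ii) *If $l_1<l<l_2$, then $f_n(x)\to f(x)$ a.s. for almost every $(c,x)$. However, for $K=K^*$ and $f\equiv1$, we have $\limsup_n f_n(x)=\infty$ a.s. for every $(c,x)$ in a dense $G_\delta$ set.*

(iii) *If $l>l_2$, $K=K^*$ and $f\equiv1$, then $\limsup_n f_n(x)=\infty$ a.s. for every $(c,x)$.*

**Corollary 2.2** *Let $\alpha>0$ and $b^*=\alpha\beta/(1+\alpha+\beta)$. Under (H₁)–(H₄) with $l=l_0$ and $q=3$, we have $f_n(x)-f(x)=o(n^{-b})$ a.s. for all $b<b^*$ and $x\in(0,1)$.*

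*Conversely, let $K=K^*$ and $x_i=i/n$. For all $l\in(0,1)$, $c>0$, $x\in(0,1)$ and all mean zero errors, some $f$ satisfying (H₁) has*
$$\limsup_{n\to\infty}n^{b^*}(\log n)^4|f_n(x)-f(x)|>0\quad\text{a.s.}$$

*Remark 2.2* For $\alpha=0$ we have $l_1=l_2=\beta/(1+\beta)$. So this constant in Corollaries 2.1 and 2.2 of [5] cannot be increased, even if one asks for consistency at just one point and for just one value of $c$.

For $\alpha>0$, the bias exponent in [4, 5] is $\min\{\alpha l-\tau,\alpha-l\}$, which we replace by $b_1$ and $b_2$. For example, take $\alpha=1/2$ and $\beta=1$. Then (3) requires $l<1/2$, and the best exponent available from [4, 5] is $1/6$. Here $l_1=2/3$, $l_2=4/5$ and $b^*=1/5$.

*Remark 2.3* For $\alpha=\beta=1$, the exponent $b^*=1/3$ agrees with Remark 2.4 of [5]. In all other cases with $\alpha>0$, it is strictly smaller than the classical minimax exponent $\alpha/(2\alpha+1)$ of Stone [14]. The loss occurs even without noise. Our lower bounds concern the whole class (H₂), and particular kernels can do better. We do not settle almost everywhere consistency at $l=l_2$ when $0<\alpha\beta<1$, or the exact logarithmic factors.

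## 3 Preliminary lemmas

Fix $x\in(0,1)$ and write
$$\eta_n=\frac{\delta_n}{h_n},\quad \Theta_n=\eta_n^\beta h_n^{-1-\alpha},\quad u_i=\frac{x-x_i}{h_n},\quad I_i=[u_i,u_{i-1}],\quad w_{ni}=|I_i|K(u_i).$$
Under (H₃), $\eta_n\asymp n^{l-1}$ and $\Theta_n\asymp n^{(1+\alpha+\beta)l-\beta}$. We always take $n$ large, so that $\eta_n\le1$. We have $f_n(x)=\sum_iw_{ni}Y_i$. Define
$$Q_n=\sum_{i=1}^n\Big|w_{ni}-\int_{I_i}K\Big|,\qquad T_n(A)=\sum_{i:\,|u_i|>A}|w_{ni}|.$$

The intervals $I_i$ tile $[(x-1)/h_n,x/h_n]$, and $|x_i-x|\le h_n(1+|u|)$ for $u\in I_i$. Hence (H₁) and (H₂) give
$$\sum_{i=1}^nf(x_i)\int_{I_i}K=f(x)+O(h_n^\alpha). \tag{7}$$
For $\alpha=0$ the remainder is $o(1)$, by dominated convergence.

The first assertion of the next lemma is from [6], and the second is from Shen [15].

**Lemma 3.1** *Let $X_1,\dots,X_n$ be WOD with coefficient $g(n)$. If $\varphi_1,\dots,\varphi_n$ are nondecreasing, then the $\varphi_i(X_i)$ are WOD with the same coefficient. If $EX_i=0$ and $|X_i|\le a$, then for $y>0$,*
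$$P\Big(\Big|\sum_iX_i\Big|\ge y\Big)\le2g(n)\exp\Big\{-\frac{y^2}{2\sum_iEX_i^2+2ay/3}\Big\}.$$

A truncation argument of the kind used in [5] reduces the upper bounds to estimates of $Q_n$.

**Lemma 3.2** *Assume (H₁)–(H₄), and let $b=0$ or $0<b<b_2$. If $n^bQ_n\to0$, then (5) holds.*

*Proof* By (7) and $b_2\le\alpha l$, we have $n^b(Ef_n(x)-f(x))\to0$. Moreover,
$$\sum_i|w_{ni}|\lesssim1,\qquad \max_i|w_{ni}|\lesssim n^{l-1}. \tag{8}$$
We show, using only (8), that $n^b\sum_iw_{ni}\varepsilon_i\to0$ in the required sense.

Choose $v<1-l-b$ with $vq>1$. For complete convergence, also require $v(q-1)>1+b$. Put $\varepsilon_{ni}=\max\{-n^v,\min\{\varepsilon_i,n^v\}\}$. Then
$$n^b\max_i|w_{ni}\varepsilon_{ni}|\lesssim n^{b+v+l-1},\qquad n^{2b}\sum_iw_{ni}^2E\varepsilon_{ni}^2\lesssim n^{2b+l-1+v(2-q)_+}.$$
Both exponents are negative. For the second, use (4) if $q\ge2$, and use $v(2-q)<2v-1<1-2l-2b$ if $q<2$. Apply Lemma 3.1 separately with the weights $(w_{ni})_+$ and $(-w_{ni})_+$. By the condition on $g(n)$, this shows that $n^b\sum_iw_{ni}(\varepsilon_{ni}-E\varepsilon_{ni})\to0$ completely.

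Next,
$$n^b\sum_i|w_{ni}|\,E|\varepsilon_i-\varepsilon_{ni}|\lesssim n^{b-v(q-1)}. \tag{9}$$
This tends to zero because $v(q-1)>1-v>b$. Hence $n^b\sum_iw_{ni}E\varepsilon_{ni}\to0$. Since $\sum_iP(|\varepsilon_i|>i^v)<\infty$, almost surely $\varepsilon_{ni}=\varepsilon_i$ for all $i\le n$ once $n$ is large. This proves almost sure convergence. If $v(q-1)>1+b$, then (9) is summable, and Markov's inequality gives complete convergence. □

**Lemma 3.3** *Assume (H₂) and (H₃). For $A\ge2$, let $\mu(A)=\int_{|u|>A/2}(1+|u|)^\alpha|K(u)|\,du$. Then*
$$Q_n\lesssim A\eta_n^\beta+\mu(A)A^{-\alpha}+T_n(A), \tag{10}$$
$$T_n(A)\lesssim\mu(A)A^{-\alpha}+\sum_R\big(\mu(A)^\beta\eta_n^\beta R^{1-\alpha\beta}\big)^{1/(1+\beta)}, \tag{11}$$
*where $R$ runs over those of $A,2A,4A,\dots$ that are less than $1/h_n$.*

*Proof* The $i$th term of $Q_n$ is $O(|I_i|\eta_n^\beta)$, and the intervals with $|u_i|\le A$ have total length $O(A)$. The other intervals lie in $\{|u|>A/2\}$. This proves (10).

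Partition $\mathbb R$ into intervals $J$ of length $\eta_n$. Each satisfies $\sum_{u_i\in J}|I_i|\le2\eta_n$. For $D\ge1$, averaging over a subinterval of length $\eta_n/D$ gives
$$\sup_J|K|\le\frac D{\eta_n}\int_J|K|+C(\eta_n/D)^\beta.$$
With $a_R=\int_{R/2<|u|\le3R}|K|$, it follows that
$$\sum_{R<|u_i|\le2R}|w_{ni}|\lesssim\inf_{D\ge1}\big(Da_R+R\eta_n^\beta D^{-\beta}\big)\lesssim a_R+(a_R^\beta R\eta_n^\beta)^{1/(1+\beta)}.$$
Now (11) follows from $a_R\lesssim\mu(A)R^{-\alpha}$, $\sum_Ra_R\lesssim\mu(A)A^{-\alpha}$ and $|u_i|<1/h_n$. □

The next two lemmas are used for Theorem 2.2.

**Lemma 3.4** *Let $M,H$ be positive integers and let $T\ge\max\{M^3,MH/2\}$. Let $t_1,\dots,t_M$ be real numbers at mutual distance at least $1/T$. Let $S(H)$ count the quadruples of positive integers $(\nu,\nu',a,a')$ with $\nu,\nu'\le M$, $a,a'\le H$ and*
$$|t_\nu+\log a-t_{\nu'}-\log a'|\le1/T. \tag{12}$$
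*Then $S(H)\le C_\epsilon M^{1+\epsilon}H$ for every $\epsilon>0$.*

*Proof* Call $\max\{a,a'\}$ the height of a reduced fraction $a/a'$. For an integer $Y\ge1$, let
$$\Phi(Y)=\frac1M\sum\frac1{\max\{a,a'\}},$$
where the sum is over the solutions of (12) with $a,a'\le Y$ coprime. Each such solution has $\lfloor Y/\max\{a,a'\}\rfloor$ multiples counted by $S(Y)$. Therefore
$$\tfrac12MY\Phi(Y)\le S(Y)\le MY\Phi(Y). \tag{13}$$

The logarithms of distinct fractions of height at most $2U$ differ by at least $1/(4U^2)$. So for each pair $(\nu,\nu')$, at most $1+8U^2/T$ fractions of height in $(U,2U]$ satisfy (12). Summing over those $U=M,2M,4M,\dots$ that are less than $Y$, we get
$$\Phi(Y)\le\Phi(M)+2+16MY/T\le\Phi(M)+34\qquad\text{for }Y\le2T/M. \tag{14}$$
This applies to both $Y=M^2$ and $Y=H$.

Let $d_\nu$ be the number of solutions counted by $S(M)$ with first entry $\nu$. Then $S(M)^2\le M\sum_\nu d_\nu^2$. Two such solutions $(\nu,\nu_1,a_1,a_1')$ and $(\nu,\nu_2,a_2,a_2')$ give
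$$|t_{\nu_1}+\log(a_1'a_2)-t_{\nu_2}-\log(a_1a_2')|\le2/T.$$
Given $\nu_1,\nu_2$ and the two products, the divisor bound leaves at most $C_\epsilon M^\epsilon$ choices for the four factors. There are then at most three choices for $\nu$.

Now consider the multiset $\{t_\nu+\log a:\nu\le M,\ a\le M^2\}$, and let $r_k$ count its elements in $[k/T,(k+1)/T)$. The number of ordered pairs of elements at distance at most $2/T$ is at most
$$\sum_{|k-k'|\le2}r_kr_{k'}\le5\sum_kr_k^2\le5S(M^2).$$
Hence $S(M)^2\le C_\epsilon M^{1+\epsilon}S(M^2)$. By (13) and (14), $\Phi(M)^2\le C_\epsilon M^\epsilon(\Phi(M)+34)$, and so $\Phi(M)\le C_\epsilon M^\epsilon$. Finally, apply (13) and (14) with $Y=H$. □

**Lemma 3.5** *Let $m,D\ge1$, $X=mD$ and $\rho,\lambda>0$. Let $\mathcal E\subset[-m,m]$ be a Borel set that meets at most $\rho X$ of the intervals $[k/D,(k+1)/D)$, $k\in\mathbb Z$. Put*
$$N(\xi,\theta)=\#\{k\in\mathbb Z:(k+\theta)/\xi\in\mathcal E\},\qquad \mathcal B=\{(\xi,\theta)\in[1,2]\times[0,1]:N(\xi,\theta)\ge\lambda m\}.$$
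*There are absolute constants $C_0,C$ such that the following hold when $\lambda\ge C_0\rho$.*

(i) $|\mathcal B|\le C\rho/(\lambda^2m)$.

(ii) *Let $\epsilon>0$ and let $X$ be sufficiently large in terms of $\epsilon$. If $\rho D/\lambda^2\le X^{-2\epsilon}\min\{m,X^{1/3}\}$, then $|\mathcal B|\le CX^{2\epsilon}\rho^2/(\lambda^3m)$.*

*Proof* Write $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$ and $\hat F(y)=\int F(u)\mathrm e(-uy)\,du$. Fix a Schwartz function $\phi\ge0$ with $\phi\ge1$ on $[-1,1]$ and with $\hat\phi$ supported in $[-1,1]$. Let
$$F_0(u)=\sum_k\phi(Du-k),\qquad F(u)=F_0(u)\phi(u/m),$$
where $k$ runs over the indices of the intervals that meet $\mathcal E$. Then $F_0\lesssim1$, $\int F_0\lesssim\rho m$ and $F\ge1$ on $\mathcal E$. Also, $\hat F$ is supported in $[-2D,2D]$. By Poisson summation,
$$N(\xi,\theta)\le\xi\hat F(0)+2\xi\operatorname{Re}\Psi(\xi,\theta),\qquad \Psi(\xi,\theta)=\sum_{j\ge1}\hat F(j\xi)\mathrm e(j\theta). \tag{15}$$
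Choose $C_0$ so that $2\hat F(0)\le C_0\rho m/2$. Then $|\Psi|\ge\lambda m/8$ on $\mathcal B$. Part (i) follows from Chebyshev's inequality, since
$$\int_1^2\!\!\int_0^1|\Psi|^2\,d\theta\,d\xi=\sum_{j\ge1}\frac1j\int_j^{2j}|\hat F|^2\le2\int F^2\lesssim\rho m.$$

For (ii), split $\Psi$ into the sums $\Psi_J$ over $J\le j<2J$, where $J\le2D$ is a power of two. There are $L\lesssim\log(2X)$ such sums. The projection of $\mathcal B$ on the $\xi$-axis is covered by the sets
$$\Xi_J=\{\xi\in[1,2]:\max_\theta|\Psi_J(\xi,\theta)|\ge\lambda m/(8L)\}.$$
Call a subset of $\Xi_J$ *separated* if the logarithms of its points are at mutual distance at least $1/(mJ)$. Let $\xi_1,\dots,\xi_M$ be separated, with
$$1\le M\le\min\{m,(mJ)^{1/3}\}. \tag{16}$$
Choose maximizers $\theta_\nu$ and numbers $z_\nu$ of modulus one with $z_\nu\Psi_J(\xi_\nu,\theta_\nu)>0$. Put
$$\Gamma(u)=\sum_{\nu=1}^M z_\nu\sum_{J\le j<2J}\mathrm e(j\theta_\nu-j\xi_\nu u).$$
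By the Cauchy–Schwarz inequality,
$$\Big(\frac{M\lambda m}{8L}\Big)^2\le\Big|\int F\Gamma\Big|^2\le\int F_0(u)^2\phi(u/m)\,du\int|\Gamma(u)|^2\phi(u/m)\,du.$$

The first integral on the right is $O(\rho m)$. On expanding the second, each term is $O(m)$ and vanishes unless $|j\xi_\nu-j'\xi_{\nu'}|\le1/m$. In that case the logarithms of $j\xi_\nu$ and $j'\xi_{\nu'}$ differ by at most $1/(mJ)$. By (16), Lemma 3.4 applies with $t_\nu=\log\xi_\nu$, $T=mJ$ and $H=2J$. It bounds the second integral by $C_\epsilon mM^{1+\epsilon/2}J$. Since $M\le X$, we obtain for large $X$ that
$$M\le M_J:=X^\epsilon\rho J/\lambda^2.$$

The integer $\lfloor M_J\rfloor+1$ satisfies (16). This is clear if $M_J<1$. Otherwise it follows, for $X^\epsilon\ge4$, from
$$2M_J\le4X^{-\epsilon}\frac J{2D}\min\{m,X^{1/3}\}\le\min\{m,(mJ)^{1/3}\}.$$
So there is no separated subset with $\lfloor M_J\rfloor+1$ points. Taking a maximal separated subset, we get
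$$|\Xi_J|\lesssim \frac{M_J}{mJ}=\frac{X^\epsilon\rho}{\lambda^2m}.$$
For each fixed $\xi$, (15) gives $\int_0^1N\,d\theta\lesssim\rho m$. Hence the section of $\mathcal B$ at $\xi$ has measure $O(\rho/\lambda)$. Multiplying the two bounds and summing over $J$ proves (ii). □

The last lemma describes what happens when the design points fall on the peaks of one $G_{jk}$.

**Lemma 3.6** *The kernel $K^*$ is an even probability density satisfying (H₂). In the setting of Theorem 2.3, choose $d>0$ such that $[x-d,x+d]\subset(0,1)$ and $f\ge f(x)/2$ on this interval. Suppose that, for $n$ in an infinite set, there are positive integers $j,k$ with $k\asymp\log n$ such that $R=R_{jk}$ satisfies*
$$\|nx\|\le2^{-k-2},\qquad|nh_n-2^j|\le2^{-k-2}/R,\qquad Rh_n\le d,\qquad 2^kR^{-\alpha}\gtrsim n^{-b_2}. \tag{17}$$
*Then $Ef_n(x)-f(x)\gtrsim2^kR^{-\alpha}(\log n)^{-4}$ for all large $n$ in this set.*

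*Proof* First let $(j,k)$ be any pair with $j\le k^2$, and put $s=j+k$. The function $G_{jk}$ is even and nonnegative. It is bounded by $2^{-\beta s}$ and has Lipschitz constant at most $2\cdot2^{(1-\beta)s}$. Thus $|G_{jk}(u)-G_{jk}(v)|\le2|u-v|^\beta$. Its support lies in $[-R_{jk},R_{jk}]$ and has measure $O(2^{-k}R_{jk})$. Therefore
$$\int G_{jk}\lesssim R_{jk}^{-\alpha},\qquad\int|G_{jk}'|\lesssim2^sR_{jk}^{-\alpha},\qquad\int(1+|u|)^\alpha G_{jk}(u)\,du\lesssim1. \tag{18}$$
This proves the first assertion.

Let $\Delta_{jk}=\sum_if(x_i)\big(\eta_nG_{jk}(u_i)-\int_{I_i}G_{jk}\big)$. By (7),
$$Ef_n(x)-f(x)=\kappa\sum_{j\le k^2}(jk)^{-2}\Delta_{jk}+O(h_n^\alpha). \tag{19}$$
Positivity gives $-\Delta_{jk}\lesssim\int G_{jk}$, and we also have $|\Delta_{jk}|\lesssim\eta_n\int|G_{jk}'|$. Hence
$$-\Delta_{jk}\lesssim2^{-\chi s-k\alpha/(1+\alpha)}\min\{1,\eta_n2^s\}\le\eta_n^\chi2^{-k\alpha/(1+\alpha)}. \tag{20}$$

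The middle expression in (20) is $o(n^{-b_2}(\log n)^{-4})$, uniformly in $(j,k)$. If $\alpha\beta<1$, this follows from the strict inequality in (4). If $\alpha=\beta=1$, then $\chi=1/2$ and $n^{-b_2}\asymp\eta_n^{1/2}$. For $2^s\le\eta_n^{-1/2}$, the middle expression is at most $\eta_n^{3/4}$. For larger $s$ we have $2k^2\ge s\gtrsim\log n$, so the factor $2^{-k/2}$ is $o((\log n)^{-4})$. Since $b_2<\alpha l$, the term $O(h_n^\alpha)$ in (19) is also $o(n^{-b_2}(\log n)^{-4})$.

Now take the pair $(j,k)$ in (17). It has $j\asymp k\asymp\log n$, so it occurs in (19) for large $n$. Since $Rh_n\le d$, at least $R/\eta_n-1$ indices $i$ satisfy $|u_i|\le R/2$, and $f(x_i)\ge f(x)/2$ for all of them. For these indices, the identity
$$2^ju_i=nx-i+(2^j-nh_n)u_i$$
gives $\|2^ju_i\|\le2^{-k-1}$, and hence $G_{jk}(u_i)\ge2^{-\beta s}/4$. Therefore
$$\sum_if(x_i)\eta_nG_{jk}(u_i)\gtrsim R2^{-\beta s}=2^kR^{-\alpha}.$$
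By (18) and $k\to\infty$, we get $\Delta_{jk}\gtrsim2^kR^{-\alpha}$. By the last condition in (17), this term dominates all negative contributions to (19). □

## 4 Proofs of main results

*Proof of Theorem 2.1* By Lemma 3.2, it suffices to show that $n^bQ_n\to0$. Note that
$$(\eta_n^\beta h_n^{\alpha\beta-1})^{1/(1+\beta)}=h_n^\alpha\Theta_n^{1/(1+\beta)}\lesssim n^{-b_1}.$$
If $b<b_1$, apply Lemma 3.3 with $A=\eta_n^{-\beta/(1+\alpha)}$. It gives $Q_n\lesssim\eta_n^\chi+n^{-b_1}\log n$, which is $o(n^{-b})$ by (4).

In the remaining case $b=b_1=0$. Then $\alpha\beta<1$, because $\alpha=\beta=1$ gives $b_1=\min\{l,(1-l)/2\}>0$. The sum in (11) is therefore geometric, and it is $O(\mu(A)^{\beta/(1+\beta)})$. Taking $A=\eta_n^{-\beta/2}$ and using $\mu(A)\to0$, we obtain $Q_n\to0$. □

*Proof of Theorem 2.2* Since $b_2>0$, we have $\alpha>0$. By Theorem 2.1, we may assume that $\alpha\beta<1$ and $l>l_0$. Fix $b'\in(b,b_2)$ and $c_0>0$. It suffices to treat $c=c_0\xi$ with $1\le\xi\le2$. Put
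$$h=c_0n^{-l},\qquad\eta=1/(nh),\qquad\gamma=n^{-b'},\qquad A=\eta^{-\beta/(1+\alpha)}.$$
We shall show that, for almost every $(\xi,x)$ and all large $n$,
$$T_n(A)\lesssim\gamma(\log n)^2. \tag{21}$$
Then (10) and (4) give $n^bQ_n\to0$, and Lemma 3.2 finishes the proof.

*Step 1: level sets.* We have $u_i=\eta(nx-i)/\xi$ and $|I_i|\le\eta$. Let $R$ run over those of $A,2A,4A,\dots$ that are less than $1/h$. For each $R$, the indices with $R<|u_i|\le2R$ and $|K(u_i)|\le\gamma/R$ contribute $O(\gamma)$ to $T_n(A)$. For $t=2^k\gamma/R\le\sup|K|$ with $k=0,1,\dots$, let
$$\mathcal E=\{u/\eta:\ R<|u|\le2R,\ t<|K(u)|\le2t\}.$$
There are $O((\log n)^2)$ pairs $(R,t)$. For each pair, put
$$m=2R/\eta,\qquad D=\max\{1,\eta t^{-1/\beta}\},\qquad\lambda=\gamma/(tR)\le1,\qquad V=\gamma R^\alpha.$$

An interval of length $\eta/D\le t^{1/\beta}$ that meets $\eta\mathcal E$ lies in $\{|u|>R/2\}$. By (H₂), $|K|\ge t/2$ on a fixed proportion of that interval. Since $\int_{|u|>R/2}|K|\lesssim R^{-\alpha}$, the set $\mathcal E$ meets $O(R^{-\alpha}D/(t\eta))$ of the intervals in Lemma 3.5. We may therefore take $\rho=C\lambda/V$ in that lemma.

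Let $\theta$ be the fractional part of $nx$. If $(\xi,\theta)\notin\mathcal B$, the pair $(R,t)$ contributes at most $2t\eta\lambda m=4\gamma$ to $T_n(A)$. The map $(\xi,x)\mapsto(\xi,\theta)$ preserves Lebesgue measure. By the Borel–Cantelli lemma, (21) will follow once we find $\sigma>0$ such that, uniformly in $(R,t)$,
$$|\mathcal B|\lesssim n^{-1-\sigma/2}. \tag{22}$$

*Step 2: the parameters.* Define $R_*$ and $V_*$ by
$$R_*^{1-\alpha\beta}=\gamma^{1+\beta}\eta^{-\beta},\qquad V_*=\gamma R_*^\alpha.$$
Then
$$(V_*^2R_*h)^{1-\alpha\beta}=\gamma^{3+2\alpha+\beta}\eta^{-\beta(1+2\alpha)}h^{1-\alpha\beta}\asymp n^{(3+2\alpha+\beta)(b_2-b')}.$$
Also, $V\ge\gamma\eta^{-\chi}$ and $m\ge1/\eta$. Using (4), we can choose $\sigma>0$ such that, for large $n$,
$$V_*^2R_*h\ge n^\sigma,\qquad V\ge n^\sigma,\qquad m\ge n^\sigma. \tag{23}$$
In particular, $R_*\ge1$ and $\lambda\ge C_0\rho$.

We may assume that $\mathcal B\ne\emptyset$. Since $N(\xi,\theta)\le3\rho mD$ for all $(\xi,\theta)$, this forces $p:=D/V\gtrsim1$. Thus $D>1$ and $t=(\eta/D)^\beta$. With $Z=R/R_*$, we obtain
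$$\lambda=p^\beta Z^{\alpha\beta-1},\qquad V=V_*Z^\alpha,\qquad m=2nhR_*Z.$$
Since $\lambda\le1$, the first identity gives
$$Z\gtrsim1,\qquad\lambda Z\gtrsim p^\beta\gtrsim1. \tag{24}$$

*Step 3: the case $\lambda Z^{1+\alpha}\ge V_*$.* By Lemma 3.5(i) and (23),
$$|\mathcal B|\lesssim\frac1{\lambda Vm}\le\frac1{nV_*^2R_*h}\le n^{-1-\sigma}.$$

*Step 4: the case $\lambda Z^{1+\alpha}<V_*$.* Here $p^\beta Z^{\alpha(1+\beta)}<V_*\le R_*^\alpha$, so that $R_*^{1/\beta}\ge p^{1/\alpha}Z^{1+1/\beta}$. Moreover,
$$1/\eta=(R_*/\gamma)^{1/\beta}/V_*\ge R_*^{1/\beta-1}.$$
By (24), $Z^2\gtrsim\lambda^{-2}$ and $Z^{1/\beta}\gtrsim p/\lambda$. Therefore
$$m\ge ZR_*^{1/\beta}\ge p^{1/\alpha}Z^{2+1/\beta}\gtrsim p^2\lambda^{-3}.$$
As $X=mD=mpV$, this and (23) give
$$\frac{\rho D}{\lambda^2}=\frac{Cp}{\lambda}\lesssim\min\{m^{1/2},(X/V)^{1/3}\}\le n^{-\sigma/3}\min\{m,X^{1/3}\}.$$

Since $m\le2n$ and $t\ge\gamma h$, the number $X$ is at most a fixed power of $n$. Also $X\ge n^\sigma$. Fix $\epsilon>0$ so small that $X^{2\epsilon}\le n^{\sigma/4}$. Then Lemma 3.5(ii) applies for large $n$. Together with (23) and (24), it gives
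$$|\mathcal B|\lesssim\frac{n^{\sigma/4}}{\lambda V^2m}=\frac{n^{\sigma/4}}{2n\,\lambda Z^{1+2\alpha}\,V_*^2R_*h}\lesssim n^{-1-\sigma/2}.$$
This proves (22), and hence the theorem. □

*Proof of Theorem 2.3* The assertion about $K^*$ is part of Lemma 3.6. Write $\Lambda_n=nh_n$ and $n_j=\min\{n:\Lambda_n\ge2^j\}$. Here $\Theta_n=\Lambda_n^{-\beta}h_n^{-1-\alpha}\asymp n^\tau$ with $\tau>0$.

(i) For infinitely many $k$, every block of $2^{k+4}$ consecutive integers contains an $n$ with $\|nx\|\le2^{-k-2}$. This is clear for rational $x$. For irrational $x$, Dirichlet's theorem gives infinitely many reduced fractions $a/r$ with $|x-a/r|\le r^{-2}$. Any $r$ consecutive integers then contain an $n$ with $\|nx\|\le2/r$, and we choose $k$ with $2^{k+3}\le r<2^{k+4}$.

Take a large $k$ with this property. Let $j$ be the least integer such that $N=n_j$ satisfies
$$\Theta_N\ge2^{14+(3+2\alpha+\beta)k}.$$
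Since $n_j\asymp n_{j-1}$, we have $2^k\asymp N^{\tau/(3+2\alpha+\beta)}$. For $R=R_{jk}$, the inequality $2^j\le\Lambda_N$ gives $(Rh_N)^{1+\alpha}\le2^{(1+\beta)k}/\Theta_N$. Hence
$$Rh_N\le2^{-7-2k}. \tag{25}$$

Choose $n\in[N,N+2^{k+4})$ with $\|nx\|\le2^{-k-2}$. By the mean value theorem and (25),
$$0\le\Lambda_n-2^j\le\Lambda_n-\Lambda_{N-1}\le2^{k+4}h_{N-1}\le2^{k+5}h_N\le2^{-k-2}/R.$$
In particular, $n\asymp N$ and $k\asymp\log n$. By (25) again, $Rh_n\le d$ and
$$2^kR^{-\alpha}\ge2^{(1+2\alpha)k}h_N^\alpha\asymp n^{-b_2}.$$
Thus (17) holds for infinitely many $n$, and Lemma 3.6 proves (i).

(ii) Let $O_n$ be the open set of pairs $(c,x)$ such that $\|nx\|<n^{-3}$ and $|cn^{1-l}-2^j|<n^{-3}$ for some $j\ge1$. Given any $(c,x)$, take $n=n_j$ with $j$ large. The point $(2^jn^{l-1},\lfloor nx\rfloor/n)$ lies in $O_n$ and tends to $(c,x)$ as $j\to\infty$. So $\bigcup_{n\ge N}O_n$ is dense for every $N$. By Baire's theorem, the pairs that lie in infinitely many $O_n$ form a dense $G_\delta$ set.

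Take such a pair, a large $n$ with $(c,x)\in O_n$, and the corresponding $j$. We have $(R_{jk}h_n)^{1+\alpha}\asymp2^{(1+\beta)k}/\Theta_n$ uniformly in $k$. So there is a largest $k$ with $R_{jk}h_n\le d$, and it satisfies
$$R_{jk}\asymp1/h_n,\qquad 2^k\asymp n^{\tau/(1+\beta)}.$$
Since $\tau<2$, we have $2^kR_{jk}=o(n^3)$. Also, $2^kR_{jk}^{-\alpha}\asymp n^{-b_1}\ge n^{-b_2}$. Hence (17) holds, and Lemma 3.6 proves (ii).

(iii) Let $B_n=\sum_iw_{ni}f(x_i)-f(x)$ and $U_n=\sum_iw_{ni}\varepsilon_i$. Fix a subsequence along which $B_n\gtrsim n^{-b}(\log n)^{-4}$. For the regression function $sf$, the estimation error is $sB_n+U_n$. The events
$$\Omega_s=\{U_n/B_n\to-s\text{ along the subsequence}\},\qquad s>0,$$
are pairwise disjoint. So all but countably many have probability zero. Outside $\Omega_s$, the upper limit of $|sB_n+U_n|/B_n$ along the subsequence is positive. This proves (iii). □

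*Proof of Corollary 2.1* The convergence statements are Theorems 2.1 and 2.2 with $b=0$. For the divergence statements, let $K=K^*$ and $f\equiv1$, and put $W_n=Ef_n(x)=\sum_i|w_{ni}|$. Since $b_i<0$ for $l>l_i$, Theorem 2.3 gives $\limsup_nW_n=\infty$ at the stated pairs $(c,x)$. The weights $w_{ni}/(1+W_n)$ satisfy (8). So the proof of Lemma 3.2 gives $f_n(x)=W_n+o(1+W_n)$ a.s., and the assertion follows. □

*Proof of Corollary 2.2* For $l=l_0$ we have $b_1=b^*$ and
$$1-l_0-b^*=\frac{1+\alpha-\alpha\beta}{1+\alpha+\beta}\ge\frac13.$$
The first assertion therefore follows from Theorem 2.1.

For the converse, suppose first that $l>l_0$. Then $b_2\le\chi(1-l_0)=b^*$ by (4), and parts (i) and (iii) of Theorem 2.3 apply. If $l\le l_0$, take $f(y)=|y-x|^\alpha$. Since $K^*$ is nonnegative and is bounded below by a positive constant near $0$,
$$Ef_n(x)-f(x)=h_n^\alpha\sum_i\eta_n|u_i|^\alpha K^*(u_i)\gtrsim h_n^\alpha\gtrsim n^{-b^*}.$$
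The argument for Theorem 2.3(iii) now gives the conclusion for a suitable multiple of $f$. □
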